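# σ-Separation Is the Exact Criterion for Ergodic Markov Chains with an Infinite Past on General State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain with a local dependence graph has no instantaneous effects, and if it is ergodic it forgets its initial state. One would therefore expect its two-sided stationary trajectories to obey $d$-separation. We show that on general state spaces the correct criterion is $\sigma$-separation, known from static causal models with cycles. It is sound for every stationary process that attracts the runs of its own mechanism, with no assumption on densities or memory. It is complete already for Markov chains that reach equilibrium exactly in finitely many steps.

Completeness follows from a representation theorem. A distribution of finite-valued variables can be embedded in a uniformly ergodic chain, so that conditioning on whole trajectories coincides with static conditioning, if and only if it factorises over the strongly connected components of the graph. The representing chains have uncountable state spaces and no transition densities. We extend the representation to interventions, find the exact criterion for Granger non-causality in the same class of processes, and prove a conjecture of Niemiro and Rajkowski on $c$-separation.

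**Keywords:** Local dependence graphs, $\sigma$-separation, cyclic causal models, Granger causality, ergodic Markov chains

## 1. Introduction

Feedback can be modelled with or without time. In structural equation models with cycles, $d$-separation need not imply conditional independence (Spirtes, 1995; Neal, 2000). Under unique solvability it has to be replaced by the more demanding $\sigma$-separation (Forré and Mooij, 2017; Bongers et al., 2021). Temporal models in the tradition of Granger (1969), Schweder (1970) and Didelez (2008) appear to avoid this difficulty, because a cyclic graph becomes acyclic when it is unrolled in discrete time.

Niemiro and Rajkowski (2023) showed that this argument depends on how the process begins. If the nodes are initialised independently, then $d$-separation describes the conditional independences of whole subprocesses (see also Ferreira and Assaad, 2025). For an ergodic Markov chain started from its stationary distribution they introduced a much more restrictive criterion, $c$-separation. They proved that it is sufficient and conjectured that it is necessary.

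Time series analysis usually works in a third regime. The process is stationary, time runs over all integers, and one conditions on the entire past. Eichler (2012) proved global Markov properties in this regime under a measurable separability condition, which he derived from positivity and a conditional mixing assumption. Hochsprung et al. (2024) proved a Markov property in the full time graph for stochastic difference equations, under assumptions that include mixing. We ask what the graph implies about whole trajectories under ergodicity alone.

The answer is $\sigma$-separation (Theorem 3.2). It is sufficient for every *attracting* process, a class that contains all ergodic Markov chains. Conversely, every graph carries a chain that is exactly stationary after finitely many steps from any state, and whose two-sided subprocesses have no conditional independences other than those given by $\sigma$-separation. Thus unrolling does not remove the effects of feedback when the past is infinite. The same criterion determines Granger non-causality at every horizon (Theorem 3.6), and the usual $\delta$-separation turns out to be unsound in this class.

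The converse rests on a stronger fact (Theorem 3.4). Every finite-valued distribution that factorises over the strongly connected components can be embedded in a uniformly ergodic chain with the same graph, in such a way that the complete trajectories of any set of nodes say no more about the embedded variables than the static values at those nodes. No other distribution can be so embedded. For a finite-valued simple structural causal model with independent noises, one mechanism does this under all perfect interventions, each implemented by holding nodes in reserved states (Theorem 3.5). We also prove the conjecture on $c$-separation (Proposition 3.7).

Earlier dynamic interpretations of cyclic models describe the limiting value, the time average or the equilibrium distribution of a process (Fisher, 1970; Lauritzen and Richardson, 2002). They do not match conditioning on trajectories with static conditioning. Boeken and Mooij (2026) prove a $\sigma$-separation Markov property for the paths of stochastic differential equations on a bounded time interval, and strengthen it to $d$-separation for a class with additive noise. That the remote past can survive conditioning is familiar from filtering theory (van Handel, 2012).

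Our construction borrows from secure multiparty computation. It uses masked summation (Chaum, 1988), random hashing (Carter and Wegman, 1979), evaluation of functions on masked inputs (Beaver, 1991; Ishai et al., 2013), and the checking of correlated randomness by sacrificing part of it (Damgård et al., 2012). Such protocols consume correlated secrets that must be supplied in advance. We make these secrets reproduce and repair themselves, which turns the protocol into an ergodic chain. This uses uncountable state spaces and discontinuous kernels without densities. We do not claim that $\sigma$-separation is complete in more regular classes of processes.

## 2. The setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph, possibly with cycles, with a self-loop at every node. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants. Each of these sets contains the nodes to which it is applied. The *component* of $v$ is $\mathrm{sc}(v)=\mathrm{an}(v)\cap\mathrm{de}(v)$. We put $\partial\mathcal D=\mathrm{pa}(\mathcal D)\setminus\mathcal D$, and call $\mathcal N$ *ancestral* if $\mathrm{an}(\mathcal N)=\mathcal N$.

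Each node has a Polish state space $\mathbb S_v$. We consider a strictly stationary process $\mathbf X=(X_v(t):v\in\mathcal V,\ t\in\mathbb Z)$. For $\mathcal C\subseteq\mathcal V$, the symbol $\mathbf X_{\mathcal C}$ denotes the two-sided subprocess and $\mathbf X_{\mathcal C}(<t)$ its history before time $t$. We allow $t=\infty$, so that $\mathbf X_{\mathcal C}(<\infty)=\mathbf X_{\mathcal C}$.

A *mechanism* on $\mathcal G$ is a family of Borel probability kernels $K_v$ from histories of $\mathrm{pa}(v)$ to $\mathbb S_v$. Every process below comes with a mechanism such that

$$\mathbb P\big(X_v(t)\in E_v\text{ for all }v\ \big|\ \mathbf X(<t)\big)=\prod_{v}K_v\big(\mathbf X_{\mathrm{pa}(v)}(<t),E_v\big).\tag{1}$$

In other words, $\mathcal G$ is a local dependence graph for $\mathbf X$. A mechanism can be run forward from any history.

**Definition 2.1** *The process $\mathbf X$ is **attracting** if there are Borel sets $H_v$ with $\mathbb P(\mathbf X_v(<0)\in H_v)=1$ and the following property. If the mechanism is run from any history in $\prod_vH_v$, then for every $m$ the law of its values at steps $n+1,\dots,n+m$ converges weakly, as $n\to\infty$, to the law of $(X(1),\dots,X(m))$.*

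Thus any combination of individually typical histories leads to the same equilibrium.

We call $\mathbf X$ a *chain on $\mathcal G$* if the kernels depend only on the last time step. Its transition kernel is denoted by $P$ and its stationary distribution by $\pi$. A chain is

- *ergodic* if $P^n(x,\cdot)\to\pi$ in total variation for every $x\in\prod_v\mathbb S_v$;
- *uniformly ergodic* if this convergence is uniform in $x$;
- *exactly mixing* if $P^m(x,\cdot)=\pi$ for some $m$ and all $x$.

Each of these properties implies the preceding one, and every ergodic chain is attracting.

## 3. Conditional Independence Properties

A *trail* is a sequence of distinct nodes in which consecutive nodes are joined by a specified arrow of either direction. An inner node is a *collider* if both adjacent arrows of the trail point to it. Unless stated otherwise, $\mathcal A,\mathcal B,\mathcal C$ are disjoint subsets of $\mathcal V$. The next definition is due to Forré and Mooij (2017).

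**Definition 3.1** *The set $\mathcal B$ is $\sigma$-blocked from $\mathcal A$ by $\mathcal C$ if every trail from $\mathcal A$ to $\mathcal B$*

- *contains a collider $v$ with $\mathrm{de}(v)\cap\mathcal C=\varnothing$, or*
- *contains an arrow $c\to w$ with $c\in\mathcal C$ and $w\notin\mathrm{sc}(c)$.*

*We then write $\mathcal A\perp_\sigma\mathcal B\mid\mathcal C$.*

Dropping the requirement $w\notin\mathrm{sc}(c)$ gives $d$-separation. Dropping the whole second item gives $c$-separation.

**Example** *In the graph of Spirtes (1995),*

$$a\longrightarrow c\rightleftarrows d\longleftarrow b,\tag{2}$$

*the set $\{b\}$ is $d$-blocked from $\{a\}$ by $\{c,d\}$, but it is not $\sigma$-blocked.*

**Theorem 3.2**

*(a) Let $\mathbf X$ be an attracting process satisfying (1). If $\mathcal A\perp_\sigma\mathcal B\mid\mathcal C$, then for every $t\in\mathbb Z\cup\{\infty\}$*

$$\mathbf X_{\mathcal A}(<t)\perp\!\!\!\perp\mathbf X_{\mathcal B}(<t)\mid\mathbf X_{\mathcal C}(<t).\tag{3}$$

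*(b) For every $\mathcal G$ there is an exactly mixing chain on $\mathcal G$, with $\mathbb S_v=\{0,1\}^{\mathbb N}$, for which (3) fails for every $t$ and every triple that is not $\sigma$-separated.*

If $\mathcal G$ has no cycles other than self-loops, part (a) says that $d$-separation is sound for all attracting processes. For the graph (2), part (b) gives two independent autonomous sources that are dependent given the complete trajectories of $c$ and $d$. When the same mechanism is started from a fixed state they are conditionally independent, although that run is exactly stationary after finitely many steps.

**Remark** *Mixing of the stationary process cannot replace attraction in (a). Let $r(t)$ be independent fair bits, added modulo 2. On the graph $a\to c\to b$ put*

$$X_a(t)=(r(t),r(t-1)),\qquad X_c(t)=r(t-1)+r(t-2),\qquad X_b(t)=r(t-2).$$

*Then $X_b(t)=X_b(t-1)+X_c(t-1)$, so (1) holds, and the process is finitely dependent. Flipping all the bits leaves $\mathbf X_c$ unchanged. Hence $r(0)$, which both $\mathbf X_a$ and $\mathbf X_b$ determine, is a fair bit given $\mathbf X_c$.*

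We next compare temporal and static models beyond conditional independence. Let $p$ be a distribution on a product $\prod_v\mathbb Y_v$ of finite sets.

**Definition 3.3** *The process $\mathbf X$ **represents** $p$ if there are Borel maps $\varphi_v:\mathbb S_v\to\mathbb Y_v$ such that the vectors $Y(t)=(\varphi_v(X_v(t)):v\in\mathcal V)$, $t\in\mathbb Z$, are independent with law $p$, and*

$$\mathbf Y\perp\!\!\!\perp\mathbf X_{\mathcal C}\mid\mathbf Y_{\mathcal C}\qquad\text{for every }\mathcal C\subseteq\mathcal V.\tag{4}$$

An observer who records everything that ever happens at the nodes of $\mathcal C$ then performs exactly the static conditioning:

$$\mathbb P\big(Y(t)=y\ \big|\ \mathbf X_{\mathcal C},\ \mathbf Y(<t)\big)=p\big(y\mid Y_{\mathcal C}(t)\big).\tag{5}$$

**Theorem 3.4** *For a distribution $p$ on a product of finite sets, the following are equivalent.*

*(i) $p(y)=\prod_{\mathcal D}p(y_{\mathcal D}\mid y_{\partial\mathcal D})$, where $\mathcal D$ runs over the components of $\mathcal G$.*

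*(ii) $p$ is represented by an attracting process satisfying (1).*

*(iii) $p$ is represented by a uniformly ergodic chain on $\mathcal G$ with $\mathbb S_v=\{0,1\}^{\mathbb N}$.*

In particular, the arrangement of the arrows inside a component imposes no equality or inequality constraint on the represented distribution.

The representation extends to interventions. A *loop* is a non-empty set of nodes that induces a strongly connected subgraph; singletons are loops. Suppose that each loop $\mathcal D$ is given a kernel $\kappa_{\mathcal D}(y_{\mathcal D}\mid y_{\partial\mathcal D})$. For $\mathcal I\subseteq\mathcal V$ and $\iota\in\prod_{v\in\mathcal I}\mathbb Y_v$ define

$$p^{\iota}(y)=\mathbb 1\{y_{\mathcal I}=\iota\}\prod_{\mathcal D}\kappa_{\mathcal D}(y_{\mathcal D}\mid y_{\partial\mathcal D}),$$

where $\mathcal D$ runs over the components of the subgraph induced on $\mathcal V\setminus\mathcal I$.

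This covers every finite-valued structural causal model on $\mathcal G$ with independent noises that is *simple*, meaning that each subsystem of its equations is uniquely solvable (Bongers et al., 2021). Take for $\kappa_{\mathcal D}$ the law of the solution of the equations of $\mathcal D$. Then $p^\iota$ is the distribution under $\mathrm{do}(Y_{\mathcal I}=\iota)$.

**Theorem 3.5** *For every such family $(\kappa_{\mathcal D})$ there are a first-order mechanism on $\mathcal G$, with state spaces $\mathbb S_v=\mathbb Y_v\sqcup\{0,1\}^{\mathbb N}$, and maps $\varphi_v$ with the following property. For every $\mathcal I$ and $\iota$, including $\mathcal I=\varnothing$, replacing $K_v$ by the point mass at $\iota_v$ for $v\in\mathcal I$ gives a uniformly ergodic chain that represents $p^\iota$ through the maps $\varphi_v$.*

The states in $\mathbb Y_v\subset\mathbb S_v$ are reserved for interventions. The children of a node can therefore recognise that it has been intervened on, and the construction uses this.

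We turn to predictive independence. For $h\in\{1,2,\dots,\infty\}$, let $\mathrm{pa}^h(\mathcal B)$ be the set of nodes with a directed path of length at most $h$ to $\mathcal B$.

**Theorem 3.6** *Let $\mathcal A\cap\mathcal C=\varnothing$, let $\mathcal B\subseteq\mathcal V$ be arbitrary, and put $\mathcal Z=\mathrm{pa}^h(\mathcal B)\setminus\mathcal C$.*

*(a) If $\mathcal A\cap\mathcal Z=\varnothing$ and $\mathcal A\perp_\sigma\mathcal Z\mid\mathcal C$, then every attracting process satisfying (1) has, for all $t\in\mathbb Z$,*

$$\big(X_{\mathcal B}(s):t\leqslant s<t+h\big)\perp\!\!\!\perp\mathbf X_{\mathcal A}(<t)\mid\mathbf X_{\mathcal C}(<t).\tag{6}$$

*(b) Otherwise (6) fails for some exactly mixing chain on $\mathcal G$ with $\mathbb S_v=\{0,1\}^{\mathbb N}$.*

Take $\mathcal B\subseteq\mathcal C$. Then $h=1$ and $h=\infty$ give the statements that, under an independent start, are characterised by $\delta$-separation and $\varepsilon$-separation (Niemiro and Rajkowski, 2023, Theorems 3.7 and 3.9).

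**Example** *In the graph (2), the only trail from $a$ that ends with an arrow into $d$ is $a\to c\to d$. Hence $\{d\}$ is $\delta$-blocked from $\{a\}$ by $\{c\}$. But $\mathcal B=\{d\}$, $\mathcal C=\{c,d\}$ and $h=1$ give $\mathcal Z=\{b\}$. So in some exactly mixing chain the past of $a$ helps to predict $X_d(t)$, given the entire past of $c$ and $d$.*

Finally, we settle the conjecture that follows Theorem 3.4 in Niemiro and Rajkowski (2023). The proof is in Appendix A.

**Proposition 3.7** *If $\mathcal A$ is not $c$-blocked from $\mathcal B$ by $\mathcal C$, then there is an exactly mixing chain on $\mathcal G$ with finite state spaces such that*

$$X_{\mathcal A}(0)\not\perp\!\!\!\perp X_{\mathcal B}(0)\mid X_{\mathcal C}(0)\qquad\text{and}\qquad\mathbf X_{\mathcal A}(\geqslant0)\not\perp\!\!\!\perp\mathbf X_{\mathcal B}(\geqslant0)\mid\mathbf X_{\mathcal C}(\geqslant0).$$

## 4. Proofs

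The first lemma adapts the edge-deletion test for $d$-separation (Darwiche, 2009). Put $\mathcal U=\mathrm{an}(\mathcal A\cup\mathcal B\cup\mathcal C)$. Let $\mathcal G_\sigma$ be the subgraph induced on $\mathcal U$, with every arrow $c\to w$ removed for which $c\in\mathcal C$ and $w\notin\mathrm{sc}(c)$.

**Lemma 4.1** *$\mathcal A\perp_\sigma\mathcal B\mid\mathcal C$ if and only if no trail of $\mathcal G_\sigma$ joins $\mathcal A$ to $\mathcal B$.*

**Proof** Every node of a trail is an ancestor of an endpoint or of a collider. An unblocked trail therefore lies in $\mathcal U$, and it uses no removed arrow.

Conversely, among the trails of $\mathcal G_\sigma$ from $\mathcal A$ to $\mathcal B$, take one with the fewest colliders outside $\mathrm{an}(\mathcal C)$. Suppose that $v$ is such a collider. There is a directed path from $v$ to $\mathcal A\cup\mathcal B$, and by symmetry we may assume that it ends in $\mathcal A$. This path avoids $\mathcal C$, so it lies in $\mathcal G_\sigma$. Let $w$ be its last node on the part of the trail from $v$ to $\mathcal B$. Follow the path backwards from $\mathcal A$ to $w$, and then follow the trail to $\mathcal B$. Every collider of the new trail is a collider of the old one located after $v$, which contradicts minimality. Hence the chosen trail is unblocked. ■

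**Lemma 4.2** *Let $\mathbf X$ be attracting. Let $\mathcal D$ be a component, and let $\mathcal N\supseteq\partial\mathcal D$ be an ancestral set disjoint from $\mathcal D$. Then for $t\in\mathbb Z$*

$$\mathbf X_{\mathcal D}(<t)\perp\!\!\!\perp\mathbf X_{\mathcal N}(<t)\mid\mathbf X_{\partial\mathcal D}(<t).$$

**Proof** By stationarity we take $t=0$. Fix a history in $H_v$ for each $v\notin\mathcal N$. Define a process $\mathbf X^n$ as follows. On $\mathcal N$ it equals $\mathbf X_{\mathcal N}$. Every other node has its fixed history before time $-n$ and follows its kernel afterwards, using auxiliary randomness independent of $\mathbf X$.

Since $\mathcal N$ is ancestral, $\mathbf X^n$ is a run of the mechanism from time $-n$. Its initial history lies almost surely in $\prod_vH_v$ and has a law that does not depend on $n$. By attraction and dominated convergence, $\mathbf X^n$ converges in law to $\mathbf X$ on every finite window.

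Let $f$ be a bounded continuous function of finitely many coordinates of $\mathbf X_{\mathcal D}(<0)$, and put

$$g_n=\mathbb E\big[f(\mathbf X^n_{\mathcal D})\mid\mathbf X_{\mathcal N}(<0)\big],\qquad g=\mathbb E\big[f(\mathbf X_{\mathcal D})\mid\mathbf X_{\mathcal N}(<0)\big].$$

The history $\mathbf X^n_{\mathcal D}(<0)$ is a function of $\mathbf X_{\partial\mathcal D}(<0)$ and the auxiliary randomness. Hence $g_n$ lies in the closed subspace $L^2(\sigma(\mathbf X_{\partial\mathcal D}(<0)))$.

For every bounded continuous function $\psi$ of finitely many coordinates of $\mathbf X_{\mathcal N}(<0)$, convergence in law gives $\mathbb E[\psi g_n]\to\mathbb E[\psi g]$. Such $\psi$ are dense in $L^2(\sigma(\mathbf X_{\mathcal N}(<0)))$ and the $g_n$ are uniformly bounded, so $g_n\to g$ weakly in $L^2$. Closed subspaces are weakly closed, so $g$ is a function of $\mathbf X_{\partial\mathcal D}(<0)$. A monotone class argument extends this to all bounded measurable $f$. ■

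**Proof [Proof of Theorem 3.2 (a)]** Let $t$ be finite and write $W_v=\mathbf X_v(<t)$. Let $\mathcal L$ consist of $\mathcal A$ and the nodes joined to it in $\mathcal G_\sigma$, and put $\mathcal R=\mathcal U\setminus\mathcal L$. By Lemma 4.1, $\mathcal B\subseteq\mathcal R$. Each component in $\mathcal U$ lies entirely in $\mathcal L$ or entirely in $\mathcal R$, and every arrow between these two sets starts in $\mathcal C$.

List the components in $\mathcal U$ in topological order, and let $\mathcal N_j$ be the union of the first $j$. Put

$$\mathcal L_j=(\mathcal L\setminus\mathcal C)\cap\mathcal N_j,\qquad\mathcal R_j=(\mathcal R\setminus\mathcal C)\cap\mathcal N_j,\qquad\mathcal C_j=\mathcal C\cap\mathcal N_j.$$

We show by induction that $W_{\mathcal L_j}\perp\!\!\!\perp W_{\mathcal R_j}\mid W_{\mathcal C_j}$. This is trivial for $j=0$. Suppose that the next component $\mathcal D$ lies in $\mathcal L$; the other case is symmetric. Then $\partial\mathcal D\subseteq\mathcal L_j\cup\mathcal C_j$, and Lemma 4.2 gives

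$$W_{\mathcal D}\perp\!\!\!\perp W_{\mathcal R_j}\mid W_{\mathcal L_j},W_{\mathcal C_j}.$$

Contraction yields $(W_{\mathcal D},W_{\mathcal L_j})\perp\!\!\!\perp W_{\mathcal R_j}\mid W_{\mathcal C_j}$. Weak union moves $W_{\mathcal D\cap\mathcal C}$ into the condition and completes the step.

This proves (3) for finite $t$. The case $t=\infty$ follows by martingale convergence. ■

The converse statements depend on one construction.

**Proposition 4.3** *Let $\varepsilon_{\mathcal D}$, one for each component, be independent finite-valued random variables. Define a finite-valued vector $Y$ recursively by $Y_{\mathcal D}=g_{\mathcal D}(Y_{\partial\mathcal D},\varepsilon_{\mathcal D})$. Then the law of $Y$ is represented by a uniformly ergodic chain on $\mathcal G$ with $\mathbb S_v=\{0,1\}^{\mathbb N}$. If every $\varepsilon_{\mathcal D}$ is a vector of independent fair bits, the chain can be taken exactly mixing.*

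**Proof** Each component will evaluate $g_{\mathcal D}$ on encrypted inputs, in successive rounds. The secrets of one round also encrypt those of the next. Every round tests the secrets that it inherits, and works without the corresponding encryption if they are inconsistent. This makes the chain ergodic. In the stationary process no test ever fails.

A *word* is an element of $\mathbb W=\{0,1\}^{\mathbb N}$. Words are added coordinatewise modulo 2, and a *uniform* word consists of independent fair bits. By a fixed relabelling of coordinates, any countably infinite family of bits is a word. In particular, a tuple of words is a word.

Elements of finite sets are coded by finite bit strings, padded with zeros when a word is required. Functions on such sets are extended to unused codes without enlarging their range. A map between words is continuous exactly when each output bit depends on finitely many input bits.

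*Step 1: From rounds to a homogeneous chain.* A *round* is a finite list of words $Z_1,\dots,Z_J$, each *held* by one node. In round $n$, the word $Z_j(n)$ is a fixed Borel function of fresh randomness and of words held by parents of its holder. These words must come from round $n-1$ or from earlier in round $n$. The rounds form a Markov chain.

It suffices to construct a uniformly ergodic chain of rounds whose two-sided stationary version has the following properties. Each node $v$ holds a variable $Y_v(n)$. The vectors $Y(n)$ are independent with the required law. Finally, (4) holds with $\mathbf X_{\mathcal C}$ replaced by all the words held by $\mathcal C$.

To see this, put $T=J+1$ and start a round at every time $t$. Its predecessor is the round started at $t-T$, and its $j$th word is computed at time $t+j$. Every rule then refers only to lags between $1$ and $2T$. Let $X_v(t)$ consist of the words computed by $v$ during the last $2T$ time steps. This is a homogeneous chain on $\mathcal G$. Let $\varphi_v$ read off $Y_v$ from the round started at $t-T$.

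The residue classes modulo $T$ carry independent copies of the chain of rounds. From any initial state, each copy follows its rules after a bounded time, and $X(t)$ is a function of boundedly many recent rounds. So $\mathbf X$ inherits (4), uniform ergodicity and, when it holds, exact mixing.

Within a round, the components act in topological order and use independent randomness. In Steps 2–4 we fix a component $\mathcal D$, so $Y_{\partial\mathcal D}(n)$ is already available.

*Step 2: Producing the noise from fair bits.* Let $\lambda_0$ be the law of $\varepsilon_{\mathcal D}$. By rounding probabilities down, write successively

$$\lambda_j=\lambda_j^-+\eta_j\lambda_{j+1},\qquad 0\leqslant\eta_j\leqslant2^{-j-1},$$

where $\lambda_j^-$ has dyadic rational weights and $\lambda_{j+1}$ is a probability distribution.

Let $\xi(n)$, $n\in\mathbb Z$, be independent uniform words. From disjoint finite blocks of $\xi(n)$ compute variables $\zeta_j(n)$, $j\geqslant0$. The variable $\zeta_j(n)$ equals a special symbol $*$ with probability $\eta_j$, and takes the other values with weights $\lambda_j^-$. Put

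$$\omega_j(n)=\begin{cases}\zeta_j(n)&\text{if }\zeta_j(n)\neq*,\\ \omega_{j+1}(n-1)&\text{otherwise.}\end{cases}$$

This has the form $\omega(n)=\Phi(\omega(n-1),\xi(n))$ with $\Phi$ continuous.

In the stationary solution, $\omega_j(n)$ is the first entry different from $*$ among $\zeta_j(n),\zeta_{j+1}(n-1),\dots$. The variables $\omega_0(n)$ use disjoint sets of bits, so they are independent. Their law is $\sum_j\eta_0\cdots\eta_{j-1}\lambda_j^-=\lambda_0$. A solution started from an arbitrary $\omega(0)$ differs from the stationary one at round $n\geqslant1$ with probability at most

$$\sum_{j\geqslant0}\eta_j\eta_{j+1}\cdots\eta_{j+n-1}\leqslant2^{1-n}.\tag{7}$$

If $\varepsilon_{\mathcal D}$ is a vector of fair bits, we take $\lambda_j=\lambda_0$ and $\eta_j=0$ for all $j$. The sum in (7) is then zero.

*Step 3: Opening sums.* Call the nodes of $\mathrm{pa}(\mathcal D)$ *parties*. A word is *public* if it is computed at a node of $\mathcal D$ and then copied, along arrows inside $\mathcal D$, to all nodes of $\mathcal D$.

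For each party $v$ fix a child in $\mathcal D$. We say that $v$ *announces* a function of its own words and of public words if this child computes the function and makes the value public. The child stores only that value.

Only two public words, $z(n-1)$ and $M(n-1)$, are inherited from the preceding round. A fixed node of $\mathcal D$ rebroadcasts its copies of them first, so all nodes use the same values whatever the initial state.

In round $n$, each party draws a uniform *key* $k^v(n)$, regarded as five words $k^v_0(n),\dots,k^v_4(n)$. The word $z(n)$ is meant to equal $\sum_vk^v(n)$. Identify $\mathbb W$ with the ring of formal power series over the two-element field, which is an integral domain. Define the additive map

$$h_\theta(k)=k_0+\theta k_1+\theta^2k_2+\theta^3k_3+\theta^4k_4.$$

A uniform public word $\theta(n)$ is drawn, and each party announces $h_{\theta(n)}(k^v(n-1))$. Put $\chi=1$ if the announcements add up to $h_{\theta(n)}(z(n-1))$, and $\chi=0$ otherwise.

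If $z(n-1)\neq\sum_vk^v(n-1)$, then $\chi=1$ requires $\theta(n)$ to be a root of a non-zero polynomial of degree at most four, determined by the preceding round. Hence, almost surely, $\chi=1$ only if $z(n-1)$ is correct.

A word is *shared* if it is written as $u=\sum_vu^v$, where party $v$ could announce $u^v$. Four shared words $u_1,\dots,u_4$ can now be *opened*, one after another. To open $u_j$, each party announces $u_j^v+\chi k_j^v(n-1)$. The sum of these announcements and $\chi z_j(n-1)$ is made public, and almost surely it equals $u_j$.

The last opening uses $u_4^v=k^v(n)$ and defines $z(n)$. The first three are specified next.

*Step 4: Evaluating a nonlinear map.* Each party draws further uniform words $\alpha^v(n),\beta^v(n),\xi^v(n),\rho^v(n)$. Their sums over the parties are denoted by $\alpha(n),\beta(n),\xi(n),\rho(n)$. Each $v\in\mathcal D$ also draws a uniform *pad* $o_v(n)$, as long as the code of $Y_v$. We index the bits of $\beta$ in pairs $(\beta_i,\beta'_i)$, $i\in\mathbb N$.

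Let $\mathfrak F$ be the algebra of continuous $\{0,1\}$-valued functions of two words $(\alpha,\beta)$. Let $\mathfrak F_0$ be the subalgebra of functions of $\alpha$ alone. Both are countable. The square-free monomials form a basis of $\mathfrak F$, so linear functionals on $\mathfrak F$ are identified with words. Evaluation at a point, $\mathrm{ev}(\alpha,\beta)$, is such a functional and depends continuously on the point.

The word $M(n)$ is meant to be

$$M(n)=\big(\mathrm{ev}(\alpha(n),\beta(n)),\ \omega(n)\big)+\rho(n).\tag{8}$$

Whatever the preceding round was, define a functional $\mu$ and a word $\omega$ by

$$(\mu,\omega)=M(n-1)+\sum_v\rho^v(n-1).$$

We assign public terms to one fixed party. Then $\omega$ is shared, and so is any sequence of values of $\mu$ on publicly known functions.

*First opening.* Draw independent public pairs $(f_i,f'_i)$, $i\in\mathbb N$, from a fixed law that charges every element of $\mathfrak F_0^2$. Regard $\beta_i,\beta'_i$ as coordinate functions. Open $\mu(1)$ and all the bits

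$$e_i=\mu(\beta_i+f_i),\qquad e'_i=\mu(\beta'_i+f'_i),\qquad e''_i=\mu\big((\beta_i+f_i)(\beta'_i+f'_i)\big).$$

Put $\chi'=1$ if $\mu(1)=1$ and $e''_i=e_ie'_i$ for all $i$. Otherwise put $\chi'=0$.

Let $\bar\alpha$ be the shared word of the values of $\mu$ on the coordinates of $\alpha$. We claim that, almost surely,

$$\chi'=1\quad\Longrightarrow\quad\mu(f)=f(\bar\alpha)\ \text{ for all }f\in\mathfrak F_0.\tag{9}$$

Consider the bilinear form $B(f,f')=\mu(ff')+\mu(f)\mu(f')$. If $\mu(1)=1$ and $B$ vanishes on $\mathfrak F_0^2$, then the conclusion of (9) holds, because the coordinates generate $\mathfrak F_0$.

Suppose instead that $B(f,f')=1$ for some $f,f'\in\mathfrak F_0$. For each $i$, bilinearity gives

$$\sum_{\psi\in\{0,f\}}\ \sum_{\psi'\in\{0,f'\}}B(\beta_i+\psi,\beta'_i+\psi')=B(f,f')=1.$$

So one of these four choices of $(f_i,f'_i)$ makes $e''_i\neq e_ie'_i$. Given the preceding round, the events $e''_i\neq e_ie'_i$ are independent, with probabilities bounded away from zero. Hence $\chi'=0$ almost surely, which proves (9).

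*Second opening.* The tuple

$$x=\big(\alpha(n),\beta(n),\omega,\xi(n),Y_{\partial\mathcal D}(n),o(n)\big)$$

is a shared word. Open $\tau(n)=x+\chi'\bar\alpha$.

*Third opening.* Define the continuous map

$$F(\alpha,\beta,\omega,\xi,y,o)=\Big(\big(\mathrm{ev}(\alpha,\beta),\Phi(\omega,\xi)\big),\ \ g_{\mathcal D}\big(y,\Phi(\omega,\xi)_0\big)+o\Big).$$

If $\chi'=0$, then $F(x)=F(\tau(n))$ is a function of public words. If $\chi'=1$, each bit of $\alpha\mapsto F(\tau(n)+\alpha)$ is a publicly known element of $\mathfrak F_0$. By (9), applying $\mu$ to these functions gives $F(\tau(n)+\bar\alpha)=F(x)$.

In both cases $F(x)$ is shared. Open $F(x)+(\rho(n),0)$ and call the result $(M(n),O(n))$. Each $v\in\mathcal D$ then computes and holds $Y_v(n)=O_v(n)+o_v(n)$. This completes the description of a round.

*Step 5: Ergodicity.* Start from an arbitrary round $0$. Almost surely, in every round $n\geqslant1$ we have $z(n)=\sum_vk^v(n)$, equation (8), and

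$$\omega(n)=\Phi(\omega(n-1),\xi(n)),\qquad Y_{\mathcal D}(n)=g_{\mathcal D}\big(Y_{\partial\mathcal D}(n),\omega_0(n)\big).$$

Consequently $\chi=\chi'=1$ from round $2$ on.

With two-sided randomness and the stationary solution $\omega$ of Step 2, the same formulas define a stationary sequence of rounds. It obeys all the rules, and round $n$ depends only on the randomness of rounds up to $n$. It is therefore a stationary version of the chain of rounds.

Couple the two versions by using the same randomness in rounds $n\geqslant1$. If their words $\omega(n)$ agree in every component for some $n\geqslant1$, then all later rounds agree entirely. By (7), the total variation distance at round $n+1$ is at most $|\mathcal V|2^{1-n}$, whatever the start. In the case of fair bits, round $2$ is exactly stationary. By Step 2, the stationary vectors $Y(n)$ are independent with the required law.

*Step 6: Conditioning.* We work with the stationary version and fix $\mathcal C$. Write $\boldsymbol\xi_{\mathcal D}$ for the sequence $(\xi(n))$ of the component $\mathcal D$, and $\Xi$ for the family of all these sequences. Both $\mathbf Y$ and the words $\omega(n)$ are functions of $\Xi$.

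The *view* of $\mathcal D$ consists of all its public words and all draws made for it by nodes of $\mathcal C$, over all rounds. Every word held by $\mathcal C$ belongs to $\mathbf Y_{\mathcal C}$ or to some view. Call $\mathcal D$ *exposed* if $\mathrm{pa}(\mathcal D)\subseteq\mathcal C$.

We shall find a random element $\Gamma_{\mathcal D}$, determined by $\Xi$ and the randomness used for $\mathcal D$, such that

- the conditional law of $\Gamma_{\mathcal D}$ given $\Xi$ does not depend on $\Xi$;
- the view of $\mathcal D$ is a function of $\mathbf Y_{\mathcal C}$, of $\Gamma_{\mathcal D}$ and, if $\mathcal D$ is exposed, of $\boldsymbol\xi_{\mathcal D}$.

If $\mathcal D$ is exposed, let $\Gamma_{\mathcal D}$ be all the randomness used for $\mathcal D$, except the words $\xi^v(n)$ of one party.

Otherwise choose a party $v^*\notin\mathcal C$. As independent variables, replace its draws $k^{v^*},\alpha^{v^*},\beta^{v^*},\xi^{v^*},\rho^{v^*}$ by the sums $z,\alpha,\beta,\xi,\rho$. These sums are uniform and independent of all the remaining draws. Condition on $\Xi$ and on the challenges $\theta$ and $(f_i,f'_i)$ of all rounds. We consider four families in turn.

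(i) The words $O(n)=Y_{\mathcal D}(n)+o(n)$ are independent and uniform, because the pads are.

(ii) Fix the pads as well. In round $n$,

$$\tau(n)=\alpha(n-1)+\big(\alpha(n),\beta(n),\text{fixed quantities}\big),$$

$$e_i(n)=\beta_i(n-1)+f_i(\alpha(n-1)),\qquad e'_i(n)=\beta'_i(n-1)+f'_i(\alpha(n-1)).$$

Given $(\alpha(m),\beta(m))$ for all $m\geqslant n$, the triple $(\tau,e,e')(n)$ is a measure-preserving image of $(\alpha(n-1),\beta(n-1))$, while all later triples are fixed. Reading any finite range of rounds backwards shows that the triples are independent and uniform.

(iii) Fix also $\alpha$ and $\beta$. By (8), the words $M(n)$ are independent and uniform, because the $\rho(n)$ are.

(iv) For a party $v\neq v^*$, fix all the independent variables except its keys. Its five announcements in round $n$ are

$$w^v(n)=\Big(h_{\theta(n)}(k^v(n-1)),\ \big(u^v_j(n)+k^v_j(n-1)\big)_{j=1,2,3},\ k^v(n)+k^v_4(n-1)\Big).$$

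The summands $u^v_j(n)$, $j\leqslant3$, do not depend on any keys. Given $k^v(m)$ for $m\geqslant n$, the map $k^v(n-1)\mapsto w^v(n)$ preserves the uniform distribution, and all later $w^v(m)$ are fixed. As in (ii), the $w^v(n)$ are independent and uniform.

Let $\Gamma_{\mathcal D}$ consist of the challenges, the words $z$, the draws of the parties in $\mathcal C$ other than pads, the families (i)–(iii), and the families (iv) for $v\notin\mathcal C\cup\{v^*\}$. By (i)–(iv), its conditional law does not depend on $\Xi$.

The rest of the view can be recovered from $\Gamma_{\mathcal D}$ and $\mathbf Y_{\mathcal C}$. All tests pass, so $\mu(1)=1$ and $e''_i=e_ie'_i$. For $v\in\mathcal C\cap\mathcal D$ we have $o_v=O_v+Y_v$. The announcements of a party in $\mathcal C$ are functions of its draws, of $\mathbf Y_{\mathcal C}$, of the challenges and of the opened words. Finally, $\sum_vw^v(n)$ is a function of $\theta$, $z$ and the opened words, and this determines $w^{v^*}(n)$.

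Given $\Xi$, different components use independent randomness. Hence $\Gamma=(\Gamma_{\mathcal D})$ is independent of $\Xi$. Let $\Xi'$ be the part of $\Xi$ that belongs to exposed components. The words held by $\mathcal C$ are functions of $(\mathbf Y_{\mathcal C},\Xi',\Gamma)$, so it remains to show that

$$\Xi'\perp\!\!\!\perp\mathbf Y_{\mathcal V\setminus\mathcal C}\mid\mathbf Y_{\mathcal C}.$$

The sequences $\boldsymbol\xi_{\mathcal D}$ and $\mathbf Y_v$ form a finite acyclic Bayesian network. In it, $\mathbf Y_v$ for $v\in\mathcal D$ has parents $\boldsymbol\xi_{\mathcal D}$ and $\mathbf Y_{\partial\mathcal D}$. If $\mathcal D$ is exposed, then all children of $\boldsymbol\xi_{\mathcal D}$ and all their other parents belong to $\mathbf Y_{\mathcal C}$. Ordinary $d$-separation gives the required independence, and (4) follows. ■

**Proof [Proof of Theorem 3.4]** Assume (i). Let $\varepsilon_{\mathcal D}$ be a random table that assigns to each $y_{\partial\mathcal D}$ a draw from $p(\cdot\mid y_{\partial\mathcal D})$, arbitrary when $p(y_{\partial\mathcal D})=0$. Let $g_{\mathcal D}$ look up the relevant entry. Proposition 4.3 then gives (iii), which implies (ii).

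Assume (ii). Order the components topologically, and let $\mathcal N$ be the union of those preceding $\mathcal D$. By Lemma 4.2,

$$Y_{\mathcal D}(0)\perp\!\!\!\perp Y_{\mathcal N}(0)\mid\mathbf X_{\partial\mathcal D}(<1).$$

By (5), the conditional law of $Y(0)$ here is $p(\cdot\mid Y_{\partial\mathcal D}(0))$. Thus $Y_{\mathcal D}\perp\!\!\!\perp Y_{\mathcal N}\mid Y_{\partial\mathcal D}$ under $p$, and the chain rule gives (i). ■

**Proof [Proof of Theorem 3.2 (b)]** Fix a triple that is not $\sigma$-separated. By Lemma 4.1 there is a trail of $\mathcal G_\sigma$ from $\mathcal A$ to $\mathcal B$. Let $v_0,\dots,v_l$ be its successive nodes outside $\mathcal C$.

For each $i\geqslant1$ there is a component $\mathcal D_i\subseteq\mathcal U$ with $v_{i-1},v_i\in\mathrm{pa}(\mathcal D_i)$. If the two nodes are adjacent on the trail, take the component of the head of the arrow between them. Otherwise the intermediate nodes lie in $\mathcal C$. They belong to one component, since an arrow of $\mathcal G_\sigma$ starting in $\mathcal C$ stays in its component. Each of $v_{i-1},v_i$ belongs to this component or points into it.

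Give the nodes $v_i$ independent fair bits $r_i$. Let $\mathcal D_i$ compute $y_i=r_{i-1}+r_i$. Record $y_i$ at every node of a directed path from $\mathcal D_i$ to $\mathcal A\cup\mathcal B\cup\mathcal C$. This defines a static vector $Y$ as in Proposition 4.3, with fair bits as noise.

Let $I$ be the set of indices whose path ends in $\mathcal A$. The bit

$$r_0+\sum_{i\in I}y_i=r_l+\sum_{i\notin I}y_i$$

is a function of $Y_{\mathcal A}$ and also of $Y_{\mathcal B\cup\mathcal C}$. Flipping all the $r_i$ preserves their law, fixes $Y_{\mathcal C}$ and flips this bit. The bit is therefore fair given $Y_{\mathcal C}$, so $Y_{\mathcal A}\not\perp\!\!\!\perp Y_{\mathcal B}\mid Y_{\mathcal C}$.

Take the independent product of these models over all triples that are not $\sigma$-separated. For later use, add one more independent fair bit at each node. The resulting law $p$ has all the conditional dependences at once. By Proposition 4.3 it is represented by an exactly mixing chain. By (5), for any integer $s<t$ the law of $Y(s)$ given $\mathbf X_{\mathcal C}(<t)$ is $p(\cdot\mid Y_{\mathcal C}(s))$. Hence (3) fails. ■

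**Proof [Proof of Theorem 3.5]** For a fixed intervention $\iota$, apply Proposition 4.3 to the subgraph induced on $\mathcal V\setminus\mathcal I$, with the values $\iota$ substituted into the kernels. We must combine these chains into one mechanism.

For $v\notin\mathcal I$, let $\iota[v]$ be the restriction of $\iota$ to those nodes of $\mathcal I$ that have a directed path to $v$ containing no other node of $\mathcal I$. It determines the set $\mathcal N_v$ of ancestors of $v$ in the induced subgraph. Hence it determines the component $\mathcal D$ of $v$ in that subgraph and the values substituted into $\kappa_{\mathcal D}$. The number $|\mathcal N_v|$ is constant on components and strictly increases along arrows between them.

A *job* consists of a loop $\mathcal D$, an assignment of values to a subset of $\partial\mathcal D$, and a phase in $\{1,\dots,|\mathcal V|\}$. Fix the words and rules of Steps 2–4 for each job, with the assigned nodes omitted from the parties. List all jobs in one round, ordered by phase. After each phase, every node holds its current value of $Y_v$, or zero if it has not yet been computed. Later jobs read their inputs from these words.

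The private draws of all jobs are always made by the nodes outside $\mathcal I$. A node $v$ computes the other words of a job only if the job matches its component, its substituted values and the phase $|\mathcal N_v|$. Otherwise it sets them to zero. The unused draws are independent of everything else, so the proof of Proposition 4.3 is unaffected. The layout and the maps $\varphi_v$ are now the same for all interventions, and the kernel at $v$ depends only on $\iota[v]$.

It remains to let $v$ learn $\iota[v]$. Add the reserved states $\mathbb Y_v$, on which $\varphi_v$ is the identity and which $K_v$ never produces. Add registers $R_v^1,\dots,R_v^{|\mathcal V|}$, and put $R_v^0=\varnothing$. The register $R_v^j(t)$ is the union of

- the pairs $(w,X_w(t-1))$, over the parents $w$ that are in a reserved state;
- the sets $R_w^{j-1}(t-1)$, over the other parents.

From any start, after $|\mathcal V|+1$ steps all registers are constant and $R_v^{|\mathcal V|}=\iota[v]$. Let $v$ use the kernel indicated by this register, and a fixed default when that kernel is undefined. After a bounded time, the process evolves as the chain constructed for $\iota$. It is therefore uniformly ergodic and represents $p^\iota$. ■

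**Proof [Proof of Theorem 3.6]**

*Proof of part (a).* Iterating (1) shows that the law of $(X_{\mathcal B}(s):t\leqslant s<t+h)$ given $\mathbf X(<t)$ depends only on $\mathbf X_{\mathrm{pa}^h(\mathcal B)}(<t)$, and hence only on $\mathbf X_{\mathcal Z\cup\mathcal C}(<t)$. Theorem 3.2 (a) gives $\mathbf X_{\mathcal A}(<t)\perp\!\!\!\perp\mathbf X_{\mathcal Z}(<t)\mid\mathbf X_{\mathcal C}(<t)$. Contraction yields (6).

*Proof of part (b).* Some $q\in\mathcal Z$ belongs to $\mathcal A$ or is not $\sigma$-blocked from $\mathcal A$ by $\mathcal C$. In both cases, the law $p$ from the proof of Theorem 3.2 (b) has $Y_q\not\perp\!\!\!\perp Y_{\mathcal A}\mid Y_{\mathcal C}$.

Choose a directed walk $q=w_0\to w_1\to\dots\to w_j\in\mathcal B$ with $1\leqslant j\leqslant h$, using a self-loop if necessary. In the chain representing $p$, add copying registers so that $w_i$ holds $Y_q(s-i)$ at time $s$, for $1\leqslant i\leqslant j$. The chain remains exactly mixing.

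Before time $t$, the new registers contain only values from $\mathbf Y(<t-1)$. By (5), the law of $Y(t-1)$ given the enlarged history of $\mathcal C$ before $t$ is still $p(\cdot\mid Y_{\mathcal C}(t-1))$. But $Y_{\mathcal A}(t-1)$ is a function of $\mathbf X_{\mathcal A}(<t)$, and $Y_q(t-1)$ appears in $X_{\mathcal B}(t+j-1)$. So (6) fails. ■

## 5. Summary

The table lists the exact criterion in each regime, with general state spaces allowed. Row (1) and the sufficiency in row (2) are due to Niemiro and Rajkowski (2023).

| | Process | Independence property | Criterion |
|---|---|---|---|
| (1) | Independent start at time $0$ | $\mathbf X_{\mathcal A}(\geqslant0)\perp\!\!\!\perp\mathbf X_{\mathcal B}(\geqslant0)\mid\mathbf X_{\mathcal C}(\geqslant0)$ | $d$-separation |
| (2) | Stationary ergodic chain, observed from time $0$ | $\mathbf X_{\mathcal A}(\geqslant0)\perp\!\!\!\perp\mathbf X_{\mathcal B}(\geqslant0)\mid\mathbf X_{\mathcal C}(\geqslant0)$ | $c$-separation |
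| (3) | Stationary ergodic chain, observed at all times | $\mathbf X_{\mathcal A}\perp\!\!\!\perp\mathbf X_{\mathcal B}\mid\mathbf X_{\mathcal C}$ | $\sigma$-separation |
| (4) | Stationary ergodic chain, entire past observed | Granger non-causality up to horizon $h$ | $\mathcal A$ is disjoint and $\sigma$-separated from $\mathrm{pa}^h(\mathcal B)\setminus\mathcal C$ |

The criteria are ordered as

$$c\text{-separation}\ \Longrightarrow\ \sigma\text{-separation}\ \Longrightarrow\ d\text{-separation}.$$

Rows (3) and (4) are the same for every class between the exactly mixing chains and the attracting processes. Hence no assumption on the speed of convergence to equilibrium can, by itself, justify $d$-separation or $\delta$-separation in the presence of feedback and an infinite past. We have not treated continuous time, or the representation of static variables with infinitely many values.

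## Appendix A. Proof of Proposition 3.7

Take a trail from $a\in\mathcal A$ to $b\in\mathcal B$ all of whose colliders lie in $\mathrm{an}(\mathcal C)$. Let $q_0,\dots,q_l$ be, in order, its nodes to which no arrow of the trail points. Then $q_0\in\mathrm{an}(a)$ and $q_l\in\mathrm{an}(b)$. There is exactly one collider between $q_{i-1}$ and $q_i$, so these two nodes have a common descendant $c_i\in\mathcal C$.

Put $T=|\mathcal V|$. Using self-loops, choose directed walks of length exactly $T$ from $q_0$ to $a$, from $q_l$ to $b$, and from each of $q_{i-1},q_i$ to $c_i$.

At each time $t$, the node $q_i$ draws an independent fair bit $r_i(t)$. These bits are copied along the walks, so that the node in position $j<T$ on a walk from $q_i$ holds $r_i(t-j)$. At the final position,

- $a$ holds $r_0(t-T)$;
- $b$ holds $r_l(t-T)$;
- $c_i$ holds only the sum $r_{i-1}(t-T)+r_i(t-T)$.

This is a finite-state chain on $\mathcal G$. After $T+1$ steps its state is a fixed function of the last $T+1$ draws, so it is exactly mixing.

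In the stationary version, the bit $r_0(-T)$ is a function of $X_{\mathcal A}(0)$. It is also a function of $X_{\mathcal B\cup\mathcal C}(0)$, since

$$r_0(-T)=r_l(-T)+\sum_{i=1}^{l}\big(r_{i-1}(-T)+r_i(-T)\big).$$

At times $t\geqslant0$, the registers in positions $j<T$ contain only bits drawn after time $-T$. Flipping $r_0(-T),\dots,r_l(-T)$ together therefore preserves the law and leaves $\mathbf X_{\mathcal C}(\geqslant0)$ unchanged. Thus $r_0(-T)$ is a fair bit given $\mathbf X_{\mathcal C}(\geqslant0)$, and also given $X_{\mathcal C}(0)$. Both conditional independences fail. ■
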